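# Two-Sided Flexibility in Imbalanced Markets: Which Allocations Can Be Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching platform can make agents on either side of its market flexible, and it must decide how to divide a budget between the sides. Freund, Martin and Zhao modeled this decision with a sparse bipartite random graph. For sides of equal size, they proved that a one-sided or the balanced allocation always maximizes the fraction of non-isolated nodes, an upper bound on the matching size. We treat the asymptotic maximum matching itself, for sides of any relative size and any budget that could be spent entirely on the short side. If the sizes differ, a locally optimal allocation is either one-sided or leaves strictly fewer regular agents on the long side than on the short side. If the sizes agree, it is one-sided or balanced. When the sizes differ, flexibility has the same cost per agent on both sides, and the budget cannot make the whole short side flexible, the condition is exact: every allocation satisfying it is the unique optimum for some edge probabilities. In that setting, a one-sided allocation is optimal for all edge probabilities if and only if the expected number of flexible agents is at most the difference between the sizes of the sides.

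## 1. Introduction

Consider a random bipartite graph with $n$ nodes on a long side and $\lambda n$ nodes on a short side, where $0<\lambda\le1$. Each node is regular or flexible. For parameters $\alpha^f>\alpha\ge0$, an edge appears with probability $2\alpha/n$, $(\alpha+\alpha^f)/n$ or $2\alpha^f/n$ according to whether it has zero, one or two flexible endpoints. A platform divides a budget $B\le 1$ between the sides, where $B=1$ would make the entire short side flexible. It wants to maximize $\mu$, the limiting size of a maximum matching divided by $n$.

This model is due to Freund, Martin and Zhao (2024), henceforth FMZ, who identified two opposing forces in it. *Cannibalization* wastes edges between flexible nodes and favors spending on one side. *Asymmetry* strands regular nodes that have no flexible partners and favors spending on both. We ask *which allocations can emerge as optimal from this tradeoff.*

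### 1.1. Why Study Imbalanced Markets?

For $\lambda=1$, Theorem 1 of FMZ shows that a one-sided or the balanced allocation always maximizes the fraction $\phi$ of non-isolated nodes. Their first open question is whether the same holds for $\mu$. Such a rule would reduce a design problem to a comparison of two candidates.

Supply and demand are rarely equal, however, so the rule is useful only if we know what imbalance does to it. In simulations with $\lambda=0.8$ (their Section 6.3), FMZ found that the better one-sided allocation outperformed the balanced one throughout. This might suggest that imbalance removes the case for two-sided flexibility. We determine exactly when it does.

### 1.2. Contributions

**1. Structural insights: the optimal allocations.** For all $\alpha^f>\alpha\ge0$, $B\le1$ and $\lambda<1$, a locally optimal two-sided allocation must *reverse the imbalance* among regular nodes (Theorem 1). This holds for a range of relative costs, from equal cost per flexible node to equal cost per added edge. At $\lambda=1$, the same theorem answers the question of FMZ affirmatively. With equal cost per node, $\lambda<1$ and $B<1$, the condition is also sufficient for an allocation to be optimal for some edge probabilities (Theorem 2). Thus the two-candidate rule depends on exact symmetry: an arbitrarily small imbalance replaces the balanced candidate by an interval.

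**2. Technical contributions: optimizing the allocation in the wrong direction.** The matching size is given by a nonconvex variational problem whose solution can jump as the allocation changes. We eliminate the allocation by choosing the *worst* one for the platform at each value of the variational parameters. The resulting function has a single peak on half of its domain, which suffices to rule out local optima. The proof needs no computer search.

**3. Practical implications: a sharp budget threshold.** With equal cost per node, $\lambda<1$ and $B<1$, a platform can restrict itself to one-sided designs without loss, whatever the edge probabilities, if and only if $B\le(1-\lambda)/\lambda$ (Corollary 1).

**Paper outline.** Section 2 states the model and results. Sections 3 and 4 explain the two theorems, Section 5 discusses their use, and Section 6 lists open questions. The appendices contain the full proofs.

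### 1.3. Related Work

**Flexibility on platforms.** Besides their theorem on $\phi$, FMZ compare the one-sided and balanced allocations under $\mu$ in several regimes with $\lambda=1$. The closest subsequent work is by Ameen, Sentenac and Yu (2026), henceforth ASY. They derive an exact variational formula for $\mu$ and use it to show that the one-sided allocation beats the balanced one whenever $B=1$. They also obtain comparisons in both directions for $B<1$ and large $\alpha^f$. These dominance theorems concern two specified allocations in a market with equal sides. Ours concern all allocations and all size ratios.

**Maximum matchings in random graphs.** Exact limits for sparse graphs go back to Karp and Sipser (1981). Bordenave, Lelarge and Salez (2013) obtained them from local weak limits, and ASY extended that method to two node types per side. Our Lemma 1 is a reformulation of the ASY formula, and we claim no credit for it. Our analysis of large $\alpha^f$ is guided by the two-stage matching argument in Section 4 of FMZ.

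## 2. Preliminaries

### 2.1. Random Graph Generation

Throughout, we assume

$$0<\lambda\le\gamma\le1,\qquad 0<B\le1,\qquad \alpha\ge0,\qquad d:=\alpha^f-\alpha>0 .$$

There are $n$ left nodes and $\lfloor\lambda n\rfloor$ right nodes. An *allocation* is a pair $b_l,b_r\ge0$ with $b_l+b_r=B$. Independently, left nodes are flexible with probability $\gamma b_l$ and right nodes with probability $b_r$. Given the types, edges are independent, and a left–right pair with $j$ flexible endpoints is joined with probability $(2\alpha+jd)/n$.

The parameter $\gamma$ describes relative costs. If $\gamma=\lambda$, all allocations have the same expected number of flexible nodes; this is the imbalanced model of FMZ. If $\gamma=1$, they have the same expected number of edges. The case $\lambda=1$ is the main model of FMZ. The masses of regular nodes are

$$r_l=1-\gamma b_l,\qquad r_r=\lambda(1-b_r).$$

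### 2.2. Performance Measures

Let $\mu(b_l,b_r)=\lim_n\mathbb E[\mathcal M_n]/n$, where $\mathcal M_n$ is the size of a maximum matching. Write $\tau=b_l$, $\psi(t)=1-e^{-t}$ and $h(x)=x(1-\ln x)$, with $h(0)=0$. Define

$$\Phi_\tau(x,y)=h(x)+h(y)-2\alpha xy+x\ln\bigl(1-\gamma\tau\psi(dy)\bigr)+y\ln\bigl(\lambda[1-(B-\tau)\psi(dx)]\bigr).\tag{1}$$

**Lemma 1.** *The limit exists, and $\mu(\tau,B-\tau)=1+\lambda-I(\tau)$, where $I(\tau)=\max_{x,y\ge0}\Phi_\tau(x,y)$.*

The proof is in Appendix A. Let $I^+$ and $I^-$ denote the maxima of $\Phi_\tau$ over $x\ge y$ and over $x\le y$, so that $I=\max(I^+,I^-)$. Since $\Phi_\tau\le h(x)+h(y)$ and $h'(0+)=\infty$, all these maxima are attained in a fixed compact set, at points with $xy>0$. In particular they are continuous in the parameters.

### 2.3. Performance of Flexibility Allocations

**Definition 1.** An allocation is *one-sided* if $b_lb_r=0$, *two-sided* otherwise, and *balanced* if $b_l=b_r$. It is *(locally) optimal* if it (locally) maximizes $\mu$ among allocations of the same budget. Local maxima need not be strict.

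**Theorem 1.** *Let $0<\lambda\le\gamma\le1$, $B\in(0,1]$ and $\alpha^f>\alpha\ge0$. Suppose that a two-sided allocation is locally optimal. If $\lambda<1$, then $r_l<r_r$. If $\lambda=1$, then the allocation is balanced.*

For $\lambda=1$, letting $\alpha\to\infty$ recovers the two-candidate rule of FMZ for $\phi$ (Appendix D.3). Our second theorem shows that Theorem 1 is best possible in the imbalanced model of FMZ.

**Theorem 2.** *Let $\gamma=\lambda<1$ and $B\in(0,1)$. The following properties of an allocation are equivalent:*

1. *It is optimal for some $\alpha^f>\alpha\ge0$.*
2. *It is the unique optimal allocation for some $\alpha^f>\alpha\ge0$.*
3. *It is one-sided, or $b_l-b_r>(1-\lambda)/\lambda$.*

**Corollary 1.** *Let $\gamma=\lambda<1$ and $B\in(0,1]$. There is an optimal one-sided allocation for every $\alpha^f>\alpha\ge0$ if and only if $B\le(1-\lambda)/\lambda$ or $B=1$.*

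## 3. Ruling Out Allocations

By König's theorem, $I$ is the normalized size of a largest independent set. One can think of $I^+$ and $I^-$ as two obstacles to a large matching, one lying mostly on the left and the other mostly on the right. Our first lemma says that the left obstacle prevails as long as the left side has more nodes and more regular nodes.

**Lemma 2.** *Let $0<\tau<B$ and $r_l\ge r_r$, with strict inequality if $\lambda=1$. Then $I^+(\tau)>I^-(\tau)$.*

The second says that this obstacle alone never makes a two-sided allocation locally optimal. It is the main technical result of the paper.

**Lemma 3.** *The function $I^+$ has no local minimum in $(0,B)$.*

**Proof of Theorem 1.** Under the hypothesis of Lemma 2, continuity gives $I=I^+$ near $\tau$. By Lemmas 1 and 3, $\tau$ is then not locally optimal. This proves the case $\lambda<1$. For $\lambda=1$ it excludes $b_l<b_r$, and exchanging the sides excludes $b_l>b_r$. ∎

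**Proof sketch of Lemma 3.** A valley of $I^+$ would separate two peaks of $\Phi$, viewed as a function of $(x,y,\tau)$. To exclude this, we let $\tau$ range over the real line and maximize over it, which can be done in closed form. In the region $x>y$, the resulting function has a negative definite Hessian wherever its derivative in the direction $(1,-1)$ vanishes. It therefore has a single ridge, along which its height is concave, and so a single peak. Appendix B proves Lemmas 2 and 3, using the Hessian inequality established in Appendix C.

## 4. Short-Side Saturation

The interval of optima in Theorem 2 comes from an effect specific to imbalanced markets. Take $\gamma=\lambda<1$ and let $\alpha^f$ be very large. Matching the regular nodes among themselves and then adding the flexible nodes gives approximately

$$\mu=\min\{\lambda,\ \lambda B+\text{normalized matching size among regular nodes}\}.$$

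The second term peaks where $r_l=r_r$, which is the asymmetry effect of FMZ. If its peak exceeds $\lambda$, a whole interval of allocations matches almost all of the short side. Within that interval, flexibility is more useful on the long side, where it reaches the few short-side nodes that remain unmatched. The platform therefore shifts its budget toward the long side until saturation is about to fail. Varying $\alpha$ moves this stopping point through every allocation with $r_l<r_r$.

**Proof sketch of Theorem 2.** Given a two-sided target allocation and a large $\alpha^f$, we tune $\alpha$ so that $I^+=I^-$ exactly at the target. The left obstacle then grows when $b_l$ decreases, and the right obstacle grows when $b_l$ increases. Concavity of (1) in $\tau$, together with the limit $\alpha^f\to\infty$, makes these comparisons global. Appendix D gives the details.

## 5. Managerial Implications

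**An even split is never locally optimal under imbalance.** When $\lambda<1$, the balanced allocation has $r_l>r_r$ for every $\gamma\in[\lambda,1]$. Theorem 1 therefore guarantees that an arbitrarily small reallocation improves on it.

**Many designs can be discarded without estimating compatibility.** Take $\gamma=\lambda=0.8$ and $B=0.6$, one of the cases simulated by FMZ. No allocation with $0<b_l\le0.425$ is ever optimal. Every other allocation is uniquely optimal for some edge probabilities. For $B\le0.25$, only the two one-sided designs need to be compared.

## 6. Conclusion

For unequal sides, equal cost per node and $B<1$, we have identified exactly which allocations can be optimal. The necessary condition extends to the cost range $\lambda\le\gamma\le1$, and for equal sides it leaves only the one-sided and balanced allocations. Several questions remain open.

- For fixed edge probabilities and $\lambda<1$, is there at most one locally optimal two-sided allocation?
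- Which allocations permitted by Theorem 1 are attained when $\gamma>\lambda$?
- Does Theorem 1 have a counterpart for finite markets or weighted matchings?

## Appendix A. Proof of Lemma 1

We use Theorem 6 of ASY, which concerns the following Galton–Watson tree. Generations alternate between left and right, with two types on each side. The root lies on either side with probability $1/2$, and its type has law $(\sigma_i)$ on the left and $(\tilde\sigma_j)$ on the right. Root degrees have polynomial generating functions $\varphi_i$ and $\chi_j$. Other nodes have offspring generating functions $\varphi_i'/\varphi_i'(1)$ and $\chi_j'/\chi_j'(1)$. Children receive independent types with probabilities $a_{ij}$ and $\tilde a_{ji}$, where $\sigma_ia_{ij}\varphi_i'(1)=\tilde\sigma_j\tilde a_{ji}\chi_j'(1)$.

The theorem states that, if bounded-degree bipartite graphs with $n$ nodes per side converge locally weakly in probability to this tree, then $\mathcal M_n/n$ converges in probability to

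$$2-\max_{t\in[0,1]^2}\Bigl\{\sum_i\sigma_i\varphi_i\Bigl(1-\sum_ja_{ij}\frac{\chi_j'(1-t_j)}{\chi_j'(1)}\Bigr)+\sum_j\tilde\sigma_j\bigl[\chi_j(1-t_j)+t_j\chi_j'(1-t_j)\bigr]\Bigr\}.\tag{2}$$

Index regular and flexible types by $0$ and $1$. Put $\sigma=(r_l,\gamma b_l)$, $\pi=(r_r,\lambda b_r)$ and $c_{ij}=2\alpha+(i+j)d$. We may assume all these numbers are positive, since perturbing the parameters by $\varepsilon$ changes $O(\varepsilon n)$ edges in expectation.

Add isolated right nodes until both sides have $n$ nodes, and give them types with law $\tilde\sigma=\pi/\lambda$. The local limit has the form above, except that degrees are unbounded. With $D_i=\sum_jc_{ij}\pi_j$ and $\tilde D_j=\sum_ic_{ij}\sigma_i$, its data are

$$\varphi_i(s)=e^{D_i(s-1)},\quad\chi_j(s)=1-\lambda+\lambda e^{\tilde D_j(s-1)},\quad a_{ij}=\frac{c_{ij}\pi_j}{D_i},\quad\tilde a_{ji}=\frac{c_{ij}\sigma_i}{\tilde D_j}.$$

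As in Section 2.1 of ASY, isolate all nodes whose degree exceeds a cutoff. By Poisson thinning, the new local limit satisfies the hypotheses of the theorem. As the cutoff grows, its type probabilities, generating functions and their derivatives converge uniformly, and the fraction of nodes exceeding the cutoff vanishes. Hence (2) holds with the displayed data.

Substituting $y_j=\pi_je^{-\tilde D_jt_j}$ gives

$$1+\lambda-\mu=\max_{y_0,y_1}\ \sum_i\sigma_ie^{-\sum_jc_{ij}y_j}+\sum_j\bigl(h(y_j)+y_j\ln\pi_j\bigr).$$

We may maximize over all $y_j\ge0$, because the objective increases in $y_j$ below $\pi_je^{-\tilde D_j}$ and decreases above $\pi_j$.

Now use $\sigma_ie^{-z}=\max_{x_i\ge0}\{h(x_i)+x_i\ln\sigma_i-x_iz\}$. With $x=x_0+x_1$ and $y=y_0+y_1$, we have $\sum c_{ij}x_iy_j=2\alpha xy+dx_1y+dxy_1$. Applying the identity

$$\max_{x_0+x_1=x}\sum_i\bigl(h(x_i)+x_i\ln w_i\bigr)=h(x)+x\ln(w_0+w_1)$$

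on each side yields (1). ∎

## Appendix B. Proofs of the Results in Section 3

### B.1. Proof of Lemma 2

Let $A_l(t)=e^{-t}+r_l\psi(t)$, $A_r(t)=\lambda e^{-t}+r_r\psi(t)$ and $\Lambda=\ln(A_l/A_r)$. The logarithms in (1) have arguments $A_l(dy)$ and $A_r(dx)$, so

$$\Phi_\tau(x,y)-\Phi_\tau(y,x)=x\Lambda(dy)-y\Lambda(dx).\tag{3}$$

The hypothesis gives $\Lambda(0)\ge0$ and $\Lambda(t)>0$ for $t>0$. With $\theta_l=\gamma b_le^{-t}/A_l$ and $\theta_r=\lambda b_re^{-t}/A_r$,

$$\Lambda'=\theta_r-\theta_l,\qquad\Lambda''=(\theta_l-\theta_r)(1-\theta_l-\theta_r).$$

If $\gamma b_l\ge b_r$, then $\Lambda'\le0$. Otherwise $\theta_l<\theta_r$ and $\theta_l+\theta_r<\gamma b_l+b_r\le1$ for $t>0$, so $\Lambda$ is strictly concave. In both cases $\Lambda-t\Lambda'>0$ for $t>0$, so $\Lambda(t)/t$ is strictly decreasing.

By (3), no maximizer of $\Phi_\tau$ has $x<y$. At $x=y>0$, the derivative $(\partial_x-\partial_y)\Phi_\tau$ equals $\Lambda-t\Lambda'$ at $t=dx$, so no maximizer has $x=y$ either. ∎

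### B.2. Proof of Lemma 3

**Step 1: Maximizing over the allocation.** Put $X=dx$, $Y=dy$, $S=X+Y$, $\Delta=X-Y$ and $c=2\alpha/d$. Write $f_X$ for $f(X)$, and $\bar f$ for the average of $f$ over $[Y,X]$.

For $X,Y>0$, extend (1) to all real $\tau$ for which $A_l=1-\gamma\tau\psi_Y$ and $A_r=\lambda(1-(B-\tau)\psi_X)$ are positive. The extension is strictly concave in $\tau$. Since $\psi_X\psi_Y=\psi_X+\psi_Y-\psi_S$,

$$\frac{A_l\psi_X}{\gamma}+\frac{A_r\psi_Y}{\lambda}=Z:=(1/\gamma-B)\psi_X+(1-B)\psi_Y+B\psi_S ,$$

which does not depend on $\tau$. The sum $X\ln A_l+Y\ln A_r$ is largest when the two terms on the left equal $XZ/S$ and $YZ/S$. The maximizing value $\tau=\beta(X,Y)$ is thus unique and continuous, and

$$\Psi(X,Y):=d\max_\tau\Phi_\tau=S+S\ln\frac{dZ}{S}-X\ln\psi_X-Y\ln\psi_Y-cXY+X\ln\gamma+Y\ln\lambda .$$

**Step 2: Derivatives.** Let $H(t)=(t\ln\psi(t))'$ and $k=H'$. Put $(p_1,p_2,p_3)=\frac SZ(1/\gamma-B,\,1-B,\,B)$. Then

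$$p_1\ge p_2\ge0,\qquad p_3\ge0,\qquad p_1\psi_X+p_2\psi_Y+p_3\psi_S=S.\tag{4}$$

With $K(t)=k(t)+p_2e^{-t}$, differentiation gives

$$(\partial_X-\partial_Y)\Psi=c\Delta-\int_Y^XK+(p_1-p_2)e^{-X}+\ln(\gamma/\lambda).\tag{5}$$

If (5) vanishes and $X>Y$, then $0\le c\le\bar K$. The second derivative of $\Psi$ in the direction $(u,-w)$ is $-F(u,w)$, where

$$F=(k_X+p_1e^{-X})u^2+K_Yw^2-2cuw+p_3e^{-S}(u-w)^2+\frac{(E_1u-E_2w)^2}{S},\tag{6}$$

with $E_0=1-p_3e^{-S}$, $E_1=E_0-p_1e^{-X}$ and $E_2=E_0-p_2e^{-Y}$. Appendix C proves the following.

**Lemma 4.** *If $X>Y>0$, (4) holds and $0\le c\le\bar K$, then $F$ is positive definite.*

**Step 3: A single ridge.** Fix $S$ and vary $\Delta\in[0,S)$. Expression (5) tends to $-\infty$ as $Y\to0$, because $H(0+)=-\infty$. By Lemma 4 with $u=w$, its derivative is negative at each of its zeros with $\Delta>0$. Hence $\Psi$ increases strictly up to a point $\Delta(S)\ge0$ and decreases strictly afterwards. The strict signs of (5) on either side show that $\Delta(S)$ is continuous.

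Let $V(S)$ be the value of $\Psi$ on this ridge. Wherever $\Delta(S)>0$, the ridge is smooth by the implicit function theorem. There $V''$ is the Hessian of $\Psi$ evaluated on the tangent vector, so $V''<0$ by Lemma 4. If $\lambda<1$, then (5) is positive at $\Delta=0$, so $V$ is strictly concave everywhere.

If $\lambda=\gamma=1$, then $V$ is concave, being the pointwise limit as $\lambda\uparrow1$ with $\gamma=1$. Were it constant on an interval, we would have $\Delta(S)=0$ there. This is impossible because

$$\Psi(t,t)=2t\Bigl(1+\ln\frac{d(2-B\psi(t))}{2t}\Bigr)-ct^2$$

is analytic and nonconstant. In all cases, then, $V$ is concave and has at most one local maximizer.

A local maximizer of the extended $\Phi$ on $\{x\ge y>0\}$ must have $\tau=\beta$, lie on the ridge, and locally maximize $V$. So there is at most one.

**Step 4: Conclusion.** Take $0\le\tau_1<\tau<\tau_2\le B$ and points attaining $I^+(\tau_1)$ and $I^+(\tau_2)$. From each point, first move the allocation to $\beta$. Then move $\Delta$ to the ridge at fixed $S$, keeping the allocation at $\beta$. Neither move decreases $\Phi$. Join the two endpoints along the ridge.

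By concavity of $V$, we have $\Phi\ge\min\{I^+(\tau_1),I^+(\tau_2)\}$ along the whole path. Some point of the path has allocation $\tau$, so $I^+$ is quasi-concave.

If $I^+$ had an interior local minimum, quasi-concavity would force it to be constant on an adjacent interval. Every interior point of that interval would give a local maximizer of $\Phi$ on $\{x\ge y>0\}$, contradicting Step 3. ∎

## Appendix C. Proof of Lemma 4

### C.1. Properties of $k$

Let $\nu(t)=1/(e^t-1)$, $g=t\nu$, $N=\nu(1+\nu)$ and $C=1+2\nu=\coth(t/2)$. Then

$$H=\ln\psi+g,\quad k=N(2\psi-t),\quad k'=N(tC-3),\quad k''=N\bigl[C(4-\tfrac32tC)+\tfrac t2\bigr].$$

**(K1) Shape.** The function $k$ changes sign once, from positive to negative, in $(1.55,1.6)$. It decreases up to a point $t_0\in(2.5,2.6)$ and increases afterwards. As $t_0=3/(1+2\nu)$ and $\nu(t_0)<0.09$, its minimum is $-\nu(1-\nu)/(1+2\nu)>-0.07$. Also $H(\infty)=0$, and

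$$k(1)=0.2432\ldots,\quad k(3)=-0.0606\ldots,\quad H(1)=0.123\ldots,\quad H(3)=0.106\ldots$$

**(K2) Tail.** For $t\ge3$ we have $\psi\ge0.95$, so $|k|\le(t-1.9)e^{-t}/0.95^2$. The function $(t+1)(t-1.9)e^{-t}$ peaks at $t=3.21\ldots$ with value below $0.223$. Hence $(t+1)|k|<1/4$ for $t\ge3$, and $(t+1)|k|<0.14$ for $t\ge5$. With (K1), this gives $t|k|<1/4$ wherever $k<0$.

**(K3) Expansion.** For $t>0$,

$$\frac1t-1+\frac t4-\frac{t^3}{144}\le k\le\frac1t-1+\frac t4,\qquad -k'\le\frac1{t^2}-\frac14+\frac{t^2}{48},\qquad k''\ge\frac2{t^3}-\frac t{24}.$$

Indeed, the product formula for $\sinh$ gives $k=1/t-1+\sum_{j\ge1}f(t/a_j)/a_j$, where $a_j=2\pi j$ and $f(u)=2u(3+u^2)/(1+u^2)^2$. Here $f(u)\le6u$, $f'(0)=6$, and

$$f''(u)=\frac{-60u+40u^3+4u^5}{(1+u^2)^4}\ge-60u.$$

The bounds follow by integration, using $\sum a_j^{-2}=1/24$ and $\sum a_j^{-4}=1/1440$.

**(K4) On $(0,t_0]$, we have $k''>0$ and $(k+\frac14)^{-1/2}$ is strictly concave.** Both claims follow from $2(k+\frac14)k''>3k'^2$. For $t\le2$, (K3) gives

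$$t^4\bigl[2(k+\tfrac14)k''-3k'^2\bigr]\ge\frac{(2-t)q(t)}{16}+\frac{t^4}{72}+\frac{t^6}{96}-\frac{5t^8}{6912},$$

where $q(t)=8-20t+10t^2+5t^3-t^4$. The polynomial $q$ is convex on $[0,2]$, with $q(0.7)=0.3749$ and $q'(0.7)=-0.022$. It is therefore positive there, and so is the right side.

For $2\le t\le t_0$ we have $2.6\le tC\le3$, $C<4/3$ and $N<1/5$. Thus $k''\ge N(t-C)/2>N/3$, and

$$2(k+\tfrac14)k''>0.12N>0.48N^2\ge3k'^2.$$

**(K5) The function $\zeta=-(k+k')$ is positive and decreasing.** We compute $\zeta'=-N(1+8\nu-4g-6g\nu)$. With $a=e^{-t/2}$ we have $g\le a$ and $\nu=a^2/(1-a^2)$, so

$$(1-a^2)(1+8\nu-4g-6g\nu)\ge1-4a+7a^2-2a^3\ge1-4a+5a^2>0.$$

Since $\zeta(\infty)=0$, the claim follows. In particular $m(t):=e^tk(t)$ is strictly decreasing, because $m'=-e^t\zeta$.

**(K6) Let $\eta(t)=m(t)+t-2$. If $Y\ge1$ and $X+Y\ge4$, then $\eta\le\eta(X)$ on $[Y,X]$.** We have $\eta=\nu(2-2t-g)$ and $\eta'=\nu\psi^{-2}(2t-3\psi-\psi^2)$. The last factor vanishes at $0$, has derivative $(1-2e^{-t})(2-e^{-t})$, and is positive at $1.5$. So $\eta$ first decreases and then increases, and it increases on $[1.5,\infty)$.

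This settles $t\in[1.5,X]$. If $Y\le t<1.5$, then $X>2.5$. Since $\eta(1)=-0.338\ldots<\eta(2.5)=-0.288\ldots$, we get $\eta(t)\le\eta(2.5)\le\eta(X)$.

### C.2. Directions with $u\ge w\ge0$

Put $p=p_2$, $s=S/2$, $z=\Delta/2$ and $v=u-w$. For a function $f$, define

$$T_f=f_X+f_Y-2\bar f,\qquad Q_f=f_Xu^2+f_Yw^2-2\bar fuw=T_fuw+v(f_Xu-f_Yw).$$

If $T_f>0$, substituting $u=w+v$ and completing the square in $w$ gives

$$Q_f\ge-\kappa_fv^2,\qquad\kappa_f=\frac{(\bar f-f_X)^2}{T_f}-f_X=\frac{\bar f^2-f_Xf_Y}{T_f}.\tag{7}$$

We write $\bar e$, $T_e$ and $\kappa_e$ for $f(t)=e^{-t}$. Thus $\bar e=e^{-s}\sinh z/z$ and $T_e=2e^{-s}(\cosh z-\sinh z/z)$.

For $\rho\in[0,\frac12]$, apply $\ell^2/S\ge2\rho v\ell-S\rho^2v^2$ to the last term of (6), and use $c\le\bar K$. The terms containing $p_1-p$ and $p_3$ are nonnegative. Dropping them gives, for all $u,w\ge0$,

$$F\ge W_\rho:=Q_k+pR_\rho+(2\rho-S\rho^2)v^2,\qquad R_\rho=T_euw+(1-2\rho)v(e^{-X}u-e^{-Y}w).\tag{8}$$

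The arithmetic–geometric mean inequality gives $v(e^{-X}u-e^{-Y}w)\ge-2e^{-s}(\cosh z-1)uw$. Comparing Taylor coefficients gives $\cosh z-\sinh z/z\ge\frac23(\cosh z-1)$. Hence

$$R_\rho\ge0\quad\text{for }\tfrac16\le\rho\le\tfrac12.\tag{9}$$

We now find $\rho$ such that $W_\rho>0$ for all nonzero $(u,w)$ with $u\ge w\ge0$.

**Case 1: $S\le4$.** Take $\rho=1/4$ and $G=k+1/4$. By (9), $W_\rho\ge Q_G$.

We claim that $G^{-1/2}$ lies above its chord over $[Y,X]$, strictly on a subinterval. If $X\le t_0$, this is (K4). Otherwise $Y<1.5$, so $k_Y>0>k_X$ and the chord is increasing. On $[t_0,X]$ we then have $G^{-1/2}\ge G_X^{-1/2}$, which is at least the chord, and (K4) handles $[Y,t_0]$.

The inverse square of the chord has average $\sqrt{G_XG_Y}$. Hence $0<\bar G<\sqrt{G_XG_Y}$, and $Q_G$ is positive definite.

**Case 2: $S>4$.** Take $\rho=1/S$. Set $\delta=0$ if $S\le6$ and $\delta=5/12$ if $S>6$. We prove two claims.

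- **(a)** We have $p'R_\rho\ge-\delta v^2/S$ for all $p'\in[0,p]$.
- **(b)** For some $p_0\in[0,p]$, the function $f=k+p_0e^{-t}$ satisfies $T_f>0$ and $S\kappa_f+2p_0e^{-X}<1-\delta$.

These suffice. Since $Q_k+p_0R_\rho\ge Q_f-2p_0e^{-X}v^2/S$, they give $W_\rho>0$ when $v>0$. When $v=0$, they give $W_\rho\ge T_fw^2>0$.

*Proof of (a).* By (9) we may assume $s>3$. With $D=\bar e-e^{-X}$,

$$R_\rho=T_ew^2-2(D-z\bar e/s)vw+(1-1/s)e^{-X}v^2 .$$

Since $e^{-X}/\bar e=g(2z)\ge1-z$, we have $D\le\bar e\min(1,z)$. Hence $D-z\bar e/s\le D\min(Y/s,\,1-1/s)$. Inserting this bound and completing the square gives

$$R_\rho\ge-\frac Ys\Bigl(1-\frac1s\Bigr)\kappa_e .$$

Taylor coefficients give $\cosh z-\sinh z/z\ge2(\sinh z/z-1)$, so $0\le\kappa_e\le(\bar e+e^{-s})/4$. By (4), $p\le s/\psi_Y$. It remains to show that

$$\frac{(s-1)Y\bar e}{\psi_Y}+\frac{(s-1)Ye^{-s}}{\psi_Y}\le\frac56 .$$

The first term equals

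$$g(Y)\frac{Y-1+z}{z+z\coth z}\le g(Y)\frac{Y-1+z}{\max(1+z,2z)}\le g(Y)\max\{Y-1,\tfrac Y2,\tfrac12\}\le\frac12 .$$

The last step uses $g(Y)\le1/(1+Y/2)$ for $Y\le2$, and $Y(Y-1)e^{-Y}<0.31$ and $\psi_Y>0.86$ for $Y\ge2$. Since $t/\psi(t)$ increases, the second term is at most $(s-1)g(s)$. This decreases for $s\ge3$, and $2g(3)<1/3$.

*Proof of (b) when $Y\le1$.* Take $p_0=0$. Here $X>3$, so (K1) and (K3) give

$$k_Y\ge\max\{(1-Y)/Y,\ k(1)\},\qquad|k_X|<k_Y/4,\qquad0<H_X<H(1).$$

Using $k\le1/t-3/4$ on $(0,1]$ and $\ln(1/Y)\le(1-Y)/\sqrt Y$, we obtain

$$-H(1)<\Delta\bar k<\int_Y^1k\le(1-Y)\bigl(Y^{-1/2}-\tfrac34\bigr).$$

Moreover $\Delta\ge S(1-Y/2)$, and $(1-\frac34\sqrt Y)/(1-Y/2)\le\min\{1,1/(2\sqrt Y)\}$. Therefore

$$-\frac14<S\bar k\le\min\Bigl\{\frac{1-Y}{\sqrt Y},\frac{1-Y}{2Y}\Bigr\}.$$

It follows that $(S\bar k)^2\le k_Y$ and $T_k\ge k_Y(3/4-1/S)>0$. By (7),

$$S\kappa_k\le\frac{1/S+(X+1)|k_X|}{3/4-1/S}.$$

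By (K2), this is less than $1$ for $S>4$ and less than $0.53<7/12$ for $S>6$.

*Proof of (b) when $Y>1$.* Take $p_0=-\bar k/\bar e$, so that $\bar f=0$. Since $\bar K\ge0$, we have $p_0\le p$.

To see that $p_0\ge0$, we check that $H_X\le H_Y$. This is clear if $Y\ge2$. On $[1,2]$, the function $H(t)-H(4-t)$ is concave by (K1) and (K4), and it is nonnegative at both ends. So $H_Y\ge H(4-Y)\ge H_X$ when $Y<2$.

Let $\langle\cdot\rangle$ denote the average over $[Y,X]$ with weight $e^{-t}$, and put $L=\coth z-1/z\in(0,1)$. Then $f=e^{-t}(m-\langle m\rangle)$, so $f_Y>0>f_X$ by (K5). By (K6),

$$|f_X|\le e^{-X}(X-\langle t\rangle)=e^{-X}z(1+L).$$

Integration by parts gives

$$\psi(\Delta)f_Y=\int_Y^X\zeta(t)(1-e^{t-X})\,dt,\qquad\psi(\Delta)|f_X|=\int_Y^X\zeta(t)(e^{t-X}-e^{-\Delta})\,dt .$$

The function $\zeta$ and the first weight decrease, while the second weight increases. Chebyshev's integral inequality therefore yields

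$$\frac{f_Y}{|f_X|}\ge\frac{\Delta-\psi(\Delta)}{\psi(\Delta)-\Delta e^{-\Delta}}=\frac{1+L}{1-L}.$$

Thus $T_f>0$, and

$$\kappa_f=\frac{|f_X|f_Y}{f_Y-|f_X|}\le\frac{e^{-s-z}}2\Bigl(\frac zL+2z+zL\Bigr)\le\frac32e^{-s}.$$

The last step uses Lambert's continued fraction bounds $z/(3+z^2/5)\le L\le z/3$, which bound the parenthesis by $3+2z+\frac8{15}z^2\le3e^z$.

Finally, $f_X<0$ gives $p_0e^{-X}<|k_X|$. So $S\kappa_f+2p_0e^{-X}<3se^{-s}+2|k_X|$. For $S>4$ this is at most $6e^{-2}+0.14<1$. For $S>6$ it is at most $9e^{-3}+2|k(3)|<0.57<7/12$. This proves (b).

### C.3. The Remaining Directions

At $u=w$ we have $W_\rho=T_Kw^2$, so C.2 shows that $T_K>0$. Also $K=e^{-t}(m+p)$, with $m$ strictly decreasing and $\bar K\ge0$. Hence $K_Y>\max(K_X,0)$.

If $0\le u<w$, then (8) with $\rho=0$ gives

$$F\ge T_Kuw+(w-u)(K_Yw-K_Xu)>0.$$

Since $F$ is even, only $u>0>w$ remains. Let $A=k_X+p_1e^{-X}$. If $A\ge0$, then $F\ge K_Yw^2>0$.

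Suppose $A<0$. By (K1), $X>1.55$ and $p_1e^{-X}<0.07$. By (4), $p_3e^{-S}\le g(S)<g(1.55)<0.42$. So $E_0\ge E_1>1/2$. If $E_2\ge0$, the coefficient of $uw$ in (6) is nonpositive, and $F(u,w)\ge F(u,|w|)>0$.

If $E_2<0$, then $K_Y=k_Y+E_0+|E_2|>|E_2|$, and $p_1\ge p=e^Y(E_0+|E_2|)\ge Y+|E_2|$. By Cauchy–Schwarz,

$$F\ge Au^2+|E_2|w^2+\frac{(E_1u-E_2w)^2}S\ge\Bigl(A+\frac{E_1^2}{S+|E_2|}\Bigr)u^2\ge\Bigl(A+\frac{E_1^2}{X+p_1}\Bigr)u^2 .$$

Since $\eta\ge-2g>-2$, we have $-X<m_X<0$. Together with (K2), this gives

$$|A|(X+p_1)=e^{-X}(|m_X|-p_1)(X+p_1)\le X|k_X|<\tfrac14<E_1^2 .$$

Hence $F>0$, which completes the proof of Lemma 4. ∎

## Appendix D. Proofs of the Remaining Results

### D.1. Proof of Theorem 2

For $\gamma=\lambda$, the inequality $r_l<r_r$ is the inequality in property 3. So property 1 implies property 3 by Theorem 1. Property 2 clearly implies property 1. We prove that property 3 implies property 2.

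Concavity of (1) in $\tau$ gives the following observation.

**(C)** *If $P$ maximizes $\Phi_{\tau_0}$ and $\Phi_{\tau_1}(P)>\Phi_{\tau_0}(P)$, then $I(\tau)>I(\tau_0)$ for every $\tau\ne\tau_0$ in the closed interval between $\tau_0$ and $\tau_1$.*

**Step 1: The allocation $(0,B)$.** Take $\alpha=0$ and let $d\to0$. The maximizers of $\Phi_0$ tend to $(1,\lambda)$. At these points $\Phi_B-\Phi_0=d[B(1-\lambda)xy+o(1)]>0$, so (C) applies.

**Step 2: The limit $d\to\infty$.** Define

$$\Theta_\tau(x,y)=h(x)+h(y)-2\alpha xy+x\ln r_l+y\ln r_r,\qquad J(\tau,\alpha)=\max_{x,y\ge0}\Theta_\tau .$$

We always have $\Phi_\tau\ge\Theta_\tau$. As $d\uparrow\infty$, $\Phi_\tau$ decreases to $\Theta_\tau$ on $xy>0$. On the axes it does not depend on $d$, and its maxima there are $1$ at $(1,0)$ and $\lambda$ at $(0,\lambda)$.

For a decreasing family of continuous functions on a compact set, the maxima converge to the maximum of the limit, and limit points of maximizers maximize the limit. We apply this on the quadrant and on each of its halves. It remains valid when $\alpha$ converges at the same time, since (1) is uniformly continuous in $\alpha$ on compact sets.

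Suppose that $\tau_0>0$ and that maximizers $(x,y)$ of $\Phi_{\tau_0}$ tend to $(1,0)$ as $d\to\infty$. Then $\psi(dy)/y\ge d/(1+dy)\to\infty$, so eventually

$$\Phi_0(x,y)-\Phi_{\tau_0}(x,y)\ge\lambda\tau_0x\psi(dy)+y\ln(1-B)>0.$$

By (C), for large $d$,

$$I(\tau)>I(\tau_0)\quad\text{for all }\tau<\tau_0.\tag{10}$$

**Step 3: The allocation $(B,0)$.** For fixed $\tau>0$, $J(\tau,\alpha)$ is continuous and strictly decreasing in $\alpha$. It starts at $r_l+r_r=1+\lambda(1-B)>1$ and tends to $\max(r_l,r_r)<1$. Choose $\alpha$ with $J(B,\alpha)<1$. The maximizers of $\Phi_B$ then tend to $(1,0)$, and (10) applies with $\tau_0=B$.

**Step 4: A two-sided allocation $\tau_0$ with $r_l<r_r$.** Let $\alpha>0$ and $\tau\ge\tau_0$. Exchanging $x$ and $y$ shows that maximizers of $\Theta_\tau$ have $x\le y$. The stationarity equations $x=r_le^{-2\alpha y}$ and $y=r_re^{-2\alpha x}$ exclude equality. At every maximizer, therefore,

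$$\partial_\tau\Theta_\tau=\lambda(e^{-2\alpha x}-e^{-2\alpha y})>0.\tag{11}$$

In particular $J(\cdot,\alpha)$ is strictly increasing on $[\tau_0,B]$.

Choose $\alpha_0>0$ with $J(\tau_0,\alpha_0)=1$. For $\alpha$ near $\alpha_0$, we have $\max_{x\ge y}\Theta_{\tau_0}<1$ and $J(\tau_0,\alpha)>\lambda$. Hence $I^+(\tau_0)\to1$ and $I^-(\tau_0)\to J(\tau_0,\alpha)$ as $d\to\infty$. The limiting difference changes sign at $\alpha_0$. By the intermediate value theorem, for large $d$ there are $\alpha_d\to\alpha_0$ such that

$$I^+(\tau_0)=I^-(\tau_0)=I(\tau_0)\longrightarrow1 .$$

We use these parameters. The maximizers with $x\ge y$ tend to $(1,0)$, so (10) holds.

Along a subsequence, maximizers $P_d$ with $x\le y$ tend to a maximizer $P$ of $\Theta_{\tau_0}$. By (11), there is a fixed $\tau_1\in(\tau_0,B)$ with $\Theta_{\tau_1}(P)>1$. For large $d$ we then have $\Phi_{\tau_1}(P_d)>I(\tau_0)$, so (C) covers $(\tau_0,\tau_1]$. For $\tau\ge\tau_1$ and large $d$,

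$$I(\tau)\ge J(\tau,\alpha_d)\ge J(\tau_1,\alpha_d)>I(\tau_0).$$

Thus $\tau_0$ is the unique minimizer of $I$. ∎

### D.2. Proof of Corollary 1

For $B<1$, a two-sided allocation with property 3 exists exactly when $B>(1-\lambda)/\lambda$, so Theorem 2 gives the claim.

For $B=1$, use Jensen's inequality $\ln(1-b\psi(t))\ge-bt$ for $b\in[0,1]$. It gives $\Phi_\tau-\Phi_0\ge(1-\lambda)\tau dxy\ge0$. Hence $(0,1)$ is always optimal. ∎

### D.3. Recovering the Rule for $\phi$

Let $\lambda=1$. FMZ compute $1-\phi=\max(\phi_1,\phi_2)$, where $\phi_2=e^{-2\alpha-db_l}(1-b_r\psi(d))$ and $\phi_1$ is obtained by exchanging the sides. Fix $d$ and let $\alpha\to\infty$.

At a maximizer of $\Phi_\tau$, the bounds $\Phi_\tau\ge1$ and $h\le1$ force $2\alpha xy\le1$. So the smaller coordinate, say $y$, tends to $0$, and then $x\to1$. Stationarity gives $y\le e^{-2\alpha x}$ and $1-x=O(\alpha y)$. Consequently

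$$1-\mu=\Phi_\tau(x,y)-1\le h(y)+y\ln\phi_2+O(\alpha^2y^2)\le\phi_2+o(e^{-2\alpha}).$$

Together with $\mu\le\phi$, this shows that $e^{2\alpha}(1-\mu)$ converges to $e^{2\alpha}(1-\phi)$, a quantity independent of $\alpha$. Theorem 1 gives $\mu(b_l,b_r)\le\max\{\mu(B,0),\mu(B/2,B/2)\}$, and passing to the limit gives the same inequality for $\phi$. ∎
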